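# THE WASSERSTEIN ERROR FLOOR OF DEGREE-$L$ HAMILTONIAN FLOW MATCHING ON SPHERES ENDS AT EXCESS RISK $L^{-2}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projected Hamiltonian Flow Matching can have zero as its population optimum along a changing density path. The known endpoint error floor for approximate fits assumes a bound on the density that the fit generates. We replace this assumption by a property of the architecture and determine, up to constants, how much of the floor can be removed. We work with the energy-share task on the unit sphere $S^{2n-1}$, $n\ge2$. The Hamiltonians are polynomials of large degree $L$ in space, with arbitrary smooth time dependence. The largest error reduction at excess risk $\Delta$ follows three successive power laws and saturates at $\Delta\asymp L^{-2}$ in every such dimension. At that scale, excess risk pays for the amount of mass moved, regardless of the distance. Generating a law $Q\ge\kappa\mu$ from uniform area $\mu$, as a Wasserstein limit when $L\to\infty$, costs $\mathrm{TV}(\mu,Q)/L^2$ up to constants depending on $n$ and $\kappa>0$. The floor also holds for all smooth Hamiltonian networks, with a Sobolev ratio in place of the degree.

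## 1 INTRODUCTION

A trained flow only approximates its population optimum. A failure of the optimum therefore matters to the extent that nearby models share it. We study this question for velocities $v=P_HJ\nabla h$, where $h$ is a learned scalar and $P_H$ projects onto a round energy shell. Anonymous (2026) showed that Flow Matching over this class can select the zero field. We determine how much excess risk a model of given spatial resolution needs in order to escape the resulting endpoint error.

**The two-oscillator floor.** Let $z=q_1^2+p_1^2$ on $S^3$, and prescribe the densities $\rho_t=1+t(z-1/2)$. The zero optimum has action $W_1$ error $1/12$. Proposition 4 of Anonymous (2026) shows that a fit with excess risk $\Delta$ has error at least
$$\tfrac1{12}-\sqrt{C_\rho\Delta},$$
provided that its own densities stay below $C_\rho\rho_t$. The sufficient constant given there is $C_\rho=2\exp\int_0^1\|\operatorname{div}v_t\|_\infty dt$. For Hamiltonians of degree $L$, the Bernstein–Nikolskii inequality bounds the exponent by $O(L^{5/2}\sqrt\Delta)$. This certifies a floor up to $\Delta$ of order $L^{-5}\log^2L$.

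**The optimal floor.** With no density assumption, and for large $L$, the largest possible reduction of the error $1/12$ has the following order.

| Excess risk | $\Delta\le L^{-5}$ | $L^{-5}\le\Delta\le L^{-3}$ | $L^{-3}\le\Delta\le L^{-2}$ | $\Delta\ge L^{-2}$ |
|---|---|---|---|---|
| Largest reduction | $L\Delta$ | $L^{7/2}\Delta^{3/2}$ | $L^2\Delta$ | $1$ |

Each entry is both an upper and a lower bound (Theorem 1). Near the optimum the reduction is linear in $\Delta$, and the floor survives until $\Delta\asymp L^{-2}$. A fixed multiple of $L^{-2}$ then removes it entirely as $L\to\infty$ (Theorem 2).

**Relation to existing stability and transport results.** Error bounds for Flow Matching commonly use Lipschitz control of the learned field (Albergo and Vanden-Eijnden, 2023; Benton et al., 2024) or a ratio between generated and prescribed densities (Anonymous, 2026; Huang et al., 2026). Zhou (2026) shows that small on-path error can coexist with Wasserstein divergence of a discretized sampler on Euclidean space. Our flows are exact and our state space is compact.

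Michor and Mumford (2005) proved that flows with arbitrarily small Eulerian $L^2$ length can have a fixed nontrivial endpoint. Jerrard and Maor (2019) extended this degeneracy to a range of fractional Sobolev norms by squeezing mass, moving it, and expanding it. These constructions use unrestricted vector fields at ever finer scales. Wirth (2024) studies band-limited approximation of geodesics for stronger Sobolev metrics. We give matching bounds for the $L^2$ cost at a fixed bandwidth, and attain them inside the Hamiltonian class.

Several ingredients are borrowed. Compressing mass before moving it is the strategy of Jerrard and Maor, and also of Ruiz-Balet and Zuazua (2023) for neural ODEs. Dyadic merging comes from branched transport (Xia, 2003; Maddalena et al., 2003). Commutator cycles are classical in geometric control; see Agrachev and Sarychev (2022). Anonymous (2026, Appendix A.5) observed that a bracket of backbone fields supplies a missing density response. Jackson kernels and local maximal estimates are standard for spherical polynomials (Dai and Xu, 2013).

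**Consequences for learning.** On this task, the quantity that controls the output of a near-minimizer is $L^2\Delta$. As $L\to\infty$, models with $L^2\Delta\to0$ return the source law. Models with bounded $L^2\Delta$ can converge to the target, or to any other law with a positive lower density bound. In both cases the normalized loss tends to one.

## 2 THE OPTIMAL ERROR FLOOR AT FINITE DEGREE

### 2.1 THE TASK AND THE MODEL CLASS

Let $n\ge2$ and $d=2n-1$. Let $S\subset\mathbb R^{2n}$ be the unit sphere, with geodesic distance and normalized area $\mu$. Write $x=(q,p)$, $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$ and $P_H=I-xx^\top$. Constants $c,C>0$ depend only on $n$ unless a subscript indicates otherwise, and $\asymp$ denotes equality up to such constants.

The degree-$L$ backbone is
$$\mathcal B_L=\{P_HJ\nabla h|_S:\ h\text{ is a polynomial of degree at most }L\}.$$
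A *degree-$L$ model* is a smooth path $v:[0,1]\to\mathcal B_L$. Its flow is $\Phi_t$ and its endpoint law is $\widehat P_1=(\Phi_1)_\#\mu$.

The energy-share task of Anonymous (2026) is
$$z=q_1^2+p_1^2,\qquad \rho_t=1+t(z-1/n),\qquad P_t=\rho_t\mu,\qquad u_t=\frac{\nabla_Sz}{4n\rho_t}.$$
Put $\mathcal L_t(v)=\int\rho_t|v-u_t|^2d\mu$. Every backbone field is orthogonal to $\nabla_Sz$ in $L^2(\mu)$ (Appendix A.1). The excess risk is therefore
$$\Delta(v)=\int_0^1[\mathcal L_t(v_t)-\mathcal L_t(0)]\,dt=\int_0^1\!\!\int\rho_t|v_t|^2\,d\mu\,dt,\qquad \tfrac12\le\rho_t\le2. \tag{1}$$
The action error of a law $Q$ is $\operatorname{err}(Q)=W_1(z_\#Q,z_\#P_1)$. The zero optimum has error
$$e_0=\operatorname{err}(\mu)=\frac{n-1}{n^2(n+1)}.$$

### 2.2 FOUR REGIMES OF EXCESS RISK

The largest error reduction within a budget $\delta$ is
$$G_L(\delta)=\sup\{e_0-\operatorname{err}(\widehat P_1):\ v\text{ is a degree-}L\text{ model},\ \Delta(v)\le\delta\}.$$
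We compare it with the continuous nondecreasing function
$$g_L(\delta)=\begin{cases}L\delta,&\delta\le L^{-d-2},\\ L^{2+d/2}\delta^{3/2},&L^{-d-2}\le\delta\le L^{-d},\\ L^2\delta,&L^{-d}\le\delta\le L^{-2},\\ 1,&\delta\ge L^{-2}.\end{cases}$$

**Theorem 1** (Optimal floor without density control)**.** *There are $c,C,L_0>0$, depending only on $n$, such that for all integers $L\ge L_0$ and all $\delta>0$,*
$$c\,g_L(\delta)\le G_L(\delta)\le C\,g_L(\delta).$$

In the first regime no particle moves more than $O(1/L)$, and the gain comes from Lie brackets. In the second, a mass of order $L^2\delta$ is collected and carried a distance of order $L^{d/2}\sqrt\delta$. In the third, that mass travels a distance of order one. In the fourth, the mass is also of order one. Appendix A proves the upper bound and Appendix D the lower bound.

### 2.3 EXCESS RISK PAYS FOR TOTAL VARIATION

Write $\mathrm{TV}(\mu,Q)=\sup_B|\mu(B)-Q(B)|$. Convergence of endpoint laws below is in $W_1$ on the full sphere.

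**Theorem 2** (The price of an endpoint law)**.** *Let $Q$ be a probability measure on $S$.*

*(i) If degree-$L$ models $v^L$ have endpoint laws converging to $Q$ as $L\to\infty$, then*
$$\liminf_{L\to\infty}L^2\Delta(v^L)\ge c\,\mathrm{TV}(\mu,Q).$$

*(ii) If $Q\ge\kappa\mu$ for some $\kappa>0$, there are degree-$L$ models $v^L$ whose endpoint laws converge to $Q$ and which satisfy*
$$\limsup_{L\to\infty}L^2\Delta(v^L)\le C_\kappa\,\mathrm{TV}(\mu,Q).$$

The proofs are in Appendices A.3 and E. Neither bound involves the distance between the removed and the deposited mass.

**Two oscillators: removing the whole floor.** For $n=2$, the target satisfies $P_1\ge\mu/2$ and $\mathrm{TV}(\mu,P_1)=1/8$. Hence there are degree-$L$ models with teacher-energy-normalized loss $1+O(L^{-2})$ whose endpoint laws converge to $P_1$. No sequence with loss $1+o(L^{-2})$ does so. The same order of loss also generates the reflected law $(3/2-z)\mu$, whose action error is twice that of the zero field.

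### 2.4 A FLOOR FOR ARBITRARY SMOOTH NETWORKS

The floor uses the degree only through a Sobolev norm.

**Proposition 3** (Floor at an effective degree)**.** *Let $v_t=P_HJ\nabla h_t$ be smooth in space and time. For real $L\ge1$ and $k=n+1$, put*
$$E=\int_0^1\big(\|v_t\|_2^2+L^{-2k}\|v_t\|_{H^k}^2\big)\,dt.$$
*Outside a set of $\mu$-measure at most $CL^2E$, every point moves less than $1/L$. Moreover,*
$$\operatorname{err}(\widehat P_1)\ge e_0-C\,g_L(E).$$

For a nonzero model, choose $L^{2k}=\max\{1,\Delta^{-1}\int_0^1\|v_t\|_{H^k}^2dt\}$. Then $E\le3\Delta$, so the floor $e_0-Cg_L(\Delta)$ holds at this effective degree. Computing the effective degree does not require integrating the flow.

## 3 HOW CAN A NEARLY ZERO FIELD TRANSPORT MASS?

A *control* is a piecewise constant path in $\mathcal B_L$ with finitely many pieces. Its *length* is $\ell=\int\|v_t\|_2dt$, and lengths add under concatenation.

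Every control can be turned into a model. Give each piece a subinterval of $[0,1]$ proportional to its length. Traverse it with a smooth, compactly supported speed profile of mean one and mean square at most two. The resulting degree-$L$ model has the same endpoint map, and (1) gives
$$\Delta\le4\ell^2. \tag{2}$$

### 3.1 IMITATING A TANGENT FIELD AT ONE SCALE

Let $\Omega_{ij}=x_i\partial_j-x_j\partial_i$ be the rotation generators. For a scalar or vector function $F$ on $S$, put
$$\|F\|_{k,r}=\max_{0\le j\le k}\ \max_{\Omega^{(1)},\dots,\Omega^{(j)}}r^j\|\Omega^{(1)}\cdots\Omega^{(j)}F\|_\infty .$$
An *$(A,r)$-field* is a smooth tangent field $X$ with $\|X\|_{3,r}\le Ar$. Its flow is written $e^{tX}$. The closed $s$-neighbourhood of a set $U$ is written $U^s$.

**Lemma 4** (Localized imitation)**.** *For every $A\ge1$ there is $K=K(n,A)\ge2$ with the following property. Let $0<r\le1/10$ and $L\ge K/r$. Let $X$ be an $(A,r)$-field supported in a closed set $U$.*

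*(a) For $0<\tau\le1$, some control of length at most $K\tau r$ has endpoint map uniformly within $Kr\tau^2(\tau+(Lr)^{-1})$ of $e^{\tau^2X}$.*

*(b) Some control $v$ of unit duration has endpoint map uniformly within $r/100$ of $e^X$, and satisfies*
$$\|v_t\|_\infty\le Kr,\qquad \|v_t\|_2\le Kr\,\mu(U^r)^{1/2}, \tag{3}$$
$$|v_t(x)|\le Kr\,(L\operatorname{dist}(x,U))^{-3d}\quad\text{whenever }\operatorname{dist}(x,U)\ge2r. \tag{4}$$

We call the control in (b) a *step*. The proof writes $X$ as a backbone field plus a bounded number of brackets, all at scale $r$, and then smooths the potentials (Appendix B). Polynomials cannot have small support, so (4) is needed to control the mass that a step is meant to leave alone.

### 3.2 GATHERING AT A SUMMABLE COST

An *$r$-net* is a maximal subset of $S$ with mutual distances at least $r$. The *packet* at $y$ is the ball $B(y,r/20)$.

**Lemma 5** (Gathering)**.** *There is $K_0=K_0(n)$ with the following property. Let $r\le1/10$ and $L\ge K_0/r$, and let $R=2^{j_*}r\le1$ for an integer $j_*\ge0$. Let $Z$ be a nonempty subset of an $r$-net. Then there are an $R$-separated set $Z'\subset Z$ and a control that maps each packet at $Z$ into a packet at $Z'$. The control has length at most*
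$$C\,r\,\mu(Z^R)^{1/2}.$$
*It consists of at most $CR/r$ steps satisfying (3) and (4) with $K=K_0$. The imitated fields are supported in $Z^{CR}$, and every point of $S$ moves at most $CR$.*

Packets merge in dyadic stages. At stage $j$, they travel $O(2^j)$ steps, and their number is $O(2^{-jd}r^{-d}\mu(Z^R))$. The stage has length $O(2^{j(1-d/2)}r\mu(Z^R)^{1/2})$. These lengths are summable because $d\ge3$. The cost is thus concentrated in the first few stages, which explains why transport distance is absent from Theorem 2. Appendix C gives the routing.

## 4 DISCUSSION AND CONCLUSION

On the energy-share task, spatial resolution determines how stable regression collapse is. The endpoint floor holds without density control up to excess risk of order $L^{-2}$, and this range cannot be extended.

The proof of Theorem 2(i) does not use Hamiltonian structure. Both parts of that theorem therefore hold for all polynomial tangent fields, with $\int_0^1\|v_t\|_2^2dt$ in place of $\Delta$. This gives the order at which the Michor–Mumford degeneracy appears under a band limit, for weak limits of endpoint laws on these spheres.

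Our constants are not optimized, and their dependence on $n$ and $\kappa$ is left open. The constructions converge in $W_1$; we do not claim convergence in total variation. They use rapid time dependence, and we do not claim that training finds them.

## APPENDIX GUIDE

Appendix A proves the floors. Appendices B and C prove Lemmas 4 and 5. Appendix D attains each regime of Theorem 1, and Appendix E proves Theorem 2(ii).

Throughout, $\xi=Jx$ is the unit Hopf field and $\phi=P_HJP_H$. We use $\mu(B(x,s))\asymp s^d$ for $s\le\pi$. For any closed $U$ and $s\le1$, mollifying an indicator gives a cutoff $\chi$ with values in $[0,1]$ that equals one near $U$, is supported in $U^s$, and has $\|\chi\|_{3,s}\le C$.

## A THE FLOOR WITHOUT DENSITY CONTROL

### A.1 The backbone and the action marginal

If $f=h|_S$ and $b=x\cdot\nabla h|_S$, then $P_HJ\nabla h=\phi\nabla_Sf+b\xi$. Conversely, given polynomials $f,b$ of degree at most $L-2$, take
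$$h=f+\tfrac12(|x|^2-1)(b-x\cdot\nabla f).$$
On $S$ we have $\nabla h=\nabla_Sf+bx$. Hence
$$\phi\nabla_Sf+b\xi\in\mathcal B_L\qquad\text{if }\deg f,\deg b\le L-2. \tag{5}$$

Let $\Pi$ project onto the $(q_1,p_1)$ plane. Then $\nabla_Sz=2(\Pi x-zx)$ is orthogonal to $\xi$, and $|\nabla_Sz|^2=4z(1-z)\le1$. The field $J\nabla_Sz=2(J\Pi x-z\xi)$ is tangent and divergence-free. Indeed, $J\Pi x$ and $\xi$ generate rotations, and $z$ is constant along $\xi$. This recovers the orthogonality of Anonymous (2026):
$$\int(\phi\nabla_Sf+b\xi)\cdot\nabla_Sz\,d\mu=-\int\nabla_Sf\cdot J\nabla_Sz\,d\mu=0. \tag{6}$$

Write $F_Q$ for the distribution function of $z$ under $Q$. Under $\mu$, the density of $z$ is $(n-1)(1-y)^{n-2}$ on $[0,1]$. Integration gives
$$\omega(y):=F_\mu(y)-F_{P_1}(y)=\tfrac{n-1}{n}\,y(1-y)^{n-1},\qquad\int_0^1\omega=e_0.$$
Since $\operatorname{err}(Q)=\int_0^1|F_Q-F_{P_1}|$, we obtain
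$$\operatorname{err}(Q)\ge e_0-(\mathbb E_Qz-\mathbb E_\mu z),\qquad\text{with equality if }F_Q\ge F_{P_1}. \tag{7}$$

### A.2 Proof of Proposition 3

Put $r=1/L$ and define
$$M(x)=\int_0^1\sup_{B(x,r)}\big(|v_t|+r|\nabla_Sv_t|\big)\,dt.$$
Since $k>d/2+1$, the scaled Sobolev inequality gives
$$\sup_{B(x,r)}\big(|v_t|+r|\nabla_Sv_t|\big)^2\le Cr^{-d}\int_{B(x,2r)}\sum_{j\le k}r^{2j}|\nabla_S^jv_t|^2\,d\mu.$$
Interpolation bounds $r^{2j}\|v_t\|_{H^j}^2$ by $C(\|v_t\|_2^2+r^{2k}\|v_t\|_{H^k}^2)$. Integrating over $x$, or taking the supremum over $x$, yields respectively
$$\int M^2d\mu\le CE,\qquad\int_0^1\|v_t\|_\infty dt\le CL^{d/2}\sqrt E.$$
The set $\mathcal X=\{M\ge r\}$ therefore has measure at most $CL^2E$.

Let $x\notin\mathcal X$. Until it first leaves $B(x,r)$, its trajectory has length at most $M(x)<r$. It therefore never leaves, which proves the first assertion.

Consider the remainder
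$$\mathcal R(x)=z(\Phi_1x)-z(x)-\int_0^1(v_t\cdot\nabla_Sz)(x)\,dt.$$
For $x\notin\mathcal X$, compare $v_t\cdot\nabla_Sz$ at $\Phi_tx$ and at $x$. These points lie in $B(x,r)$ and are at most $M(x)$ apart. Hence $|\mathcal R(x)|\le CM(x)^2/r$.

For $x\in\mathcal X$, the integral in $\mathcal R$ has absolute value at most $M(x)\le M(x)^2/r$. The difference $z(\Phi_1x)-z(x)$ has absolute value at most $\min\{1,CL^{d/2}\sqrt E\}$.

By (6), $\int\mathcal R\,d\mu$ is the change in the mean of $z$. Thus
$$|\mathbb E_{\widehat P_1}z-\mathbb E_\mu z|\le C\Big(LE+L^2E\min\{1,L^{d/2}\sqrt E\}\Big).$$
The left side is also at most one, so it is at most $Cg_L(E)$. Apply (7). ∎

### A.3 The upper bound in Theorem 1, and Theorem 2(i)

The components of a field in $\mathcal B_L$ are polynomials of degree at most $L+1$. Expansion in spherical harmonics gives $\|v_t\|_{H^k}\le CL^k\|v_t\|_2$. Hence $E\le C\Delta$ by (1). Since $g_L(\lambda\delta)\le\lambda^{3/2}g_L(\delta)$ for $\lambda\ge1$, Proposition 3 gives $G_L\le Cg_L$.

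For Theorem 2(i), let $\psi:S\to[0,1]$ be continuous. The first assertion of Proposition 3 gives
$$\Big|\int\psi\,d\widehat P_1-\int\psi\,d\mu\Big|\le CL^2\Delta(v^L)+\sup_{\operatorname{dist}(x,y)\le1/L}|\psi(x)-\psi(y)|.$$
Let $L\to\infty$, and then take the supremum over $\psi$. ∎

## B PROOF OF LOCALIZED IMITATION

### B.1 A bracket identity at scale $r$

Let $\alpha$ range over the vectors $\mathbf e_i+\mathbf e_j$, $i\le j$, formed from the standard basis of $\mathbb R^{2n}$. Put $W_\alpha=\phi\alpha$ and $\lambda_\alpha=\alpha\cdot\xi$.

At every point, the vectors $\lambda_\alpha W_\alpha$ span the orthogonal complement of $\xi$ in $T_xS$. To see this, let $w$ lie in that complement and be orthogonal to all of them. Since $W_\alpha\cdot w=-\alpha\cdot Jw$, the quadratic form $\alpha\mapsto(\alpha\cdot\xi)(\alpha\cdot Jw)$ vanishes on every $\mathbf e_i+\mathbf e_j$. It is therefore identically zero, which forces $w=0$.

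A smooth right inverse of this spanning family gives
$$X=\beta_0\xi+\sum_\alpha\beta_\alpha\lambda_\alpha W_\alpha.$$
Each $\beta$ depends linearly on the value of $X$, with fixed smooth coefficients. It is supported in $U$ and satisfies $\|\beta\|_{3,r}\le C_Ar$.

Take a cutoff $\chi$ equal to one near $U$ and supported in $U^r$. With $\theta_\alpha=\alpha\cdot x/r$, define
$$f_{\alpha,1}=r^2\chi\sin\theta_\alpha,\quad f_{\alpha,2}=-r^2\chi\cos\theta_\alpha,\quad b_{\alpha,1}=-\beta_\alpha\sin\theta_\alpha,\quad b_{\alpha,2}=\beta_\alpha\cos\theta_\alpha.$$
Let $i$ range over the indices $(\alpha,1)$ and $(\alpha,2)$. Put $Y_i=\phi\nabla_Sf_i$ and $V_i=b_i\xi$. Near $U$,
$$Y_{\alpha,1}=r\cos\theta_\alpha\,W_\alpha,\qquad Y_{\alpha,2}=r\sin\theta_\alpha\,W_\alpha.$$

Regard fields as derivations, with $[V,Y]=VY-YV$. Since $\xi\theta_\alpha=\lambda_\alpha/r$,
$$b_{\alpha,1}[\xi,Y_{\alpha,1}]+b_{\alpha,2}[\xi,Y_{\alpha,2}]=\beta_\alpha\lambda_\alpha W_\alpha.$$
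Here the terms containing $[\xi,W_\alpha]$ cancel. Using $[b\xi,Y]=b[\xi,Y]-(Yb)\xi$, we obtain the exact identity
$$X=V_0+\sum_i[V_i,Y_i],\qquad V_0=b_0\xi,\qquad b_0=\beta_0+\sum_iY_ib_i. \tag{8}$$
All the functions $f_i,b_i,b_0$ are supported in $U^r$. They satisfy $\|f_i\|_{3,r}\le Cr^2$ and $\|b_i\|_{2,r},\|b_0\|_{2,r}\le C_Ar$.

### B.2 Polynomial smoothing

Put $N=1+\lfloor(L-2)/(2d)\rfloor$. Let $T_L$ be convolution with the probability kernel proportional to
$$\Big(\frac{\sin(N\theta/2)}{\sin(\theta/2)}\Big)^{4d},\qquad\theta=\operatorname{dist}(x,y).$$
This is a polynomial in $x\cdot y$ of degree $2d(N-1)\le L-2$. It is at least $cN^{4d}$ for $\theta\le1/N$, and at most $\min\{N,\pi/\theta\}^{4d}$ everywhere. The normalized kernel is therefore at most $CL^d(1+L\theta)^{-4d}$. Its first moment is at most $C/L$, and its mass beyond distance $s$ is at most $C(Ls)^{-3d}$.

The operator $T_L$ contracts $L^2$ and $L^\infty$, and commutes with every $\Omega_{ij}$. Consequently,
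$$\|T_LF\|_{j,r}\le\|F\|_{j,r},\qquad\|T_LF-F\|_{j-1,r}\le\frac{C}{Lr}\|F\|_{j,r}.$$

Set $\widetilde V_i=(T_Lb_i)\xi$, including $i=0$, and $\widetilde Y_i=\phi\nabla_ST_Lf_i$. These fields belong to $\mathcal B_L$ by (5). Using $|\nabla_Sf|^2=\sum_{i<j}|\Omega_{ij}f|^2$, we see that each of them has:

- $\|\cdot\|_{2,r}$ norm at most $C_Ar$;
- $L^2$ norm at most $C_Ar\mu(U^r)^{1/2}$;
- size at most $C_Ar(L\operatorname{dist}(x,U))^{-3d}$ where $\operatorname{dist}(x,U)\ge2r$;
- $\|\cdot\|_{1,r}$ distance at most $C_Ar/(Lr)$ from the unsmoothed field.

By (8), the field $\widetilde X=\widetilde V_0+\sum_i[\widetilde V_i,\widetilde Y_i]$ satisfies $\|\widetilde X-X\|_\infty\le C_Ar/(Lr)$.

### B.3 Commutator cycles

For each $i$, flow along $\widetilde V_i,\widetilde Y_i,-\widetilde V_i,-\widetilde Y_i$ in this order, each for time $\tau$. Then flow along $\widetilde V_0$ for time $\tau^2$. Call the endpoint map $\Psi_\tau$. This control has length at most $C_A\tau r$.

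A product of at most three of these derivations, applied to the coordinate function $x$, is bounded by $C_Ar$. Taylor's formula for the composed flows therefore gives, uniformly,
$$\Psi_\tau(x)=x+\tau^2\widetilde X(x)+O_A(\tau^3r).$$
Also $e^{\tau^2X}(x)=x+\tau^2X(x)+O_A(\tau^4r)$. This proves (a).

For (b), take $\tau^{-2}$ to be an integer and repeat the cycle $\tau^{-2}$ times. The maps $e^{tX}$, $0\le t\le1$, are $C_A$-Lipschitz. Telescoping bounds the distance from $e^X$ by $C_Ar(\tau+(Lr)^{-1})$. Fix $\tau$ small and then $K$ large, so that this is at most $r/100$. The total duration depends only on $n$ and $A$. Rescaling it to one and enlarging $K$ gives (3) and (4). ∎

## C PROOF OF THE GATHERING LEMMA

### C.1 Moving and merging packets

Let $r\le1/10$ and $\operatorname{dist}(y,y')\le3r$. Let $\Gamma$ be the geodesic segment from $y$ to $y'$. Choose a cutoff $\chi$ equal to one on $\Gamma^{r/20}$ and supported in $\Gamma^{r/10}$. Define the *push*
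$$X_{y\to y'}=-10\,\chi\,\nabla_S\tfrac12\operatorname{dist}(\cdot,y')^2.$$
It is an $(A_0,r)$-field for some $A_0=A_0(n)\geq1$. Put $K_0=K(n,A_0)$.

Radial contraction toward $y'$ is 1-Lipschitz on the hemisphere centred at $y'$, and it maps $\Gamma$ into itself. It therefore preserves $\Gamma^{r/20}$, where it coincides with the flow of the push. The time-one map sends $\Gamma^{r/20}$ into $B(y',4e^{-10}r)\subset B(y',r/100)$.

The step imitating this field adds an error of at most $r/100$. It thus maps both packets, at $y$ and at $y'$, into the packet at $y'$. We call the case $y=y'$ a *hold*.

A sum of pushes with disjoint supports is again an $(A_0,r)$-field, so one step performs all of them. By (3), a step with $m$ pushes has length at most
$$C\,m^{1/2}r^{1+d/2}. \tag{9}$$
Each step maps whole packets into packets, so imitation errors do not accumulate.

### C.2 A collision-free graph

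Let $\mathcal N$ be the $r$-net. Join two distinct net points if they are at most $3r$ apart and their segment stays at distance at least $r/4$ from all other net points. We claim that the graph distance is at most $C\operatorname{dist}/r$.

Suppose that distinct $y,y'$ are at most $3r$ apart and are not joined. Then a third net point $y''$ satisfies
$$\operatorname{dist}(y,y'')+\operatorname{dist}(y'',y')\le\operatorname{dist}(y,y')+r/2.$$
Both summands are at least $r$. Each is therefore at most $\operatorname{dist}(y,y')-r/2$. By induction, $y$ and $y'$ are connected by at most $32$ edges.

For a general pair, divide their geodesic into pieces of length at most $r$. Replace each division point by a nearest net point. Consecutive points are then at most $3r$ apart, which proves the claim.

A ball of radius $10r$ contains a bounded number of net points. We can therefore colour $\mathcal N$ with $C$ colours so that distinct points of the same colour are more than $10r$ apart.

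### C.3 Dyadic routing

Put $Z_0=Z$, and let $Z_{j+1}$ be a maximal $2^{j+1}r$-separated subset of $Z_j$. Set $Z'=Z_{j_*}$. The balls of radius $2^{j-1}r$ about $Z_j$ are disjoint and lie in $Z^R$. Hence
$$|Z_j|\le C\mu(Z^R)(2^jr)^{-d}.$$

Stage $j$ starts with packets at $Z_j$. Each is within graph distance $C2^j$ of $Z_{j+1}$. A *round* consists of one step for each colour. In that step, every occupied vertex of that colour outside $Z_{j+1}$ pushes to a neighbour closer to $Z_{j+1}$ in graph distance. Every occupied vertex that is not an endpoint of one of these edges holds.

The supports in a step are disjoint. Two active edges are at least $4r$ apart by the colouring. An active edge is at least $r/4$ from each holding vertex, and holding vertices are at least $r$ apart.

The number of occupied vertices never increases. In each round, every packet that has not arrived advances at least one edge. Stage $j$ therefore ends after $C2^j$ steps. By (9), the total length is at most
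$$C\sum_{j<j_*}2^j|Z_j|^{1/2}r^{1+d/2}\le Cr\mu(Z^R)^{1/2}\sum_{j\ge0}2^{j(1-d/2)}\le Cr\mu(Z^R)^{1/2}.$$

There are at most $CR/r$ steps. Each moves an occupied vertex by at most $3r$, and any point by at most $K_0r$. This gives the support and displacement bounds. ∎

## D ATTAINING THE FOUR REGIMES

### D.1 One commutator cycle

Let $Q_s=(e^{s\nabla_Sz})_\#\mu$. Along this flow, $\dot z=4z(1-z)$. Since $4y(1-y)F_\mu'(y)=4n\,\omega(y)$, we have, uniformly on $[0,1]$,
$$F_{Q_s}-F_{P_1}=(1-4ns)\,\omega+O(s^2).$$
Thus $\operatorname{err}(Q_s)\le e_0-4ne_0s+Cs^2$ for small $s$.

Apply Lemma 4(a) to $X=r\nabla_Sz$ and $U=S$, with $r=K'/L$. Put $s=\tau^2r$. Since $z$ is 1-Lipschitz, the resulting model satisfies
$$e_0-\operatorname{err}(\widehat P_1)\ge s\,(4ne_0-C\tau-C/K').$$
Fix $K'$ large and $\tau_0$ small, depending only on $n$. For $L\ge10K'$ and $\tau\le\tau_0$, the gain is at least $c\tau^2/L$. By (2), the excess risk is at most $C\tau^2/L^2$. Hence
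$$G_L(\delta)\ge c\min\{L\delta,L^{-1}\}. \tag{10}$$

### D.2 Collecting one packet and carrying it

Put $r=K_0/L$. Let $m\ge m_0$ be a power of two with $R=mr\le R_0$. We will take $m_0$ large and $R_0$ small, depending only on $n$. Define
$$T=\lfloor\min\{m^{d/2},1/(4r)\}\rfloor,\qquad\Theta=Tr.$$
Then $R/\Theta\le2m^{-1/2}+8R$, which can be made as small as required.

**The control.** Choose an $r$-net containing a point $x_0$ with $z(x_0)=1/4$. Let $Z$ be its intersection with $B(x_0,R/3)$. The packets at $Z$ have total mass at least $cR^d$. Since $Z$ has diameter less than $R$, Lemma 5 gathers them into one packet.

The gradient lines of $z$ are geodesics, along which $z$ increases at rate $2\sqrt{z(1-z)}$ in arclength. Carry the packet up its gradient line by $T$ pushes of length $r$. Call the traversed segment $\Gamma$. Along it, $z\in[1/5,3/5]$, so $z$ increases by at least $\Theta/2$.

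Let $\Phi$ be the endpoint map of the whole control. There are at most $Cm^{d/2}$ steps. Their total length is at most $CrR^{d/2}+CTr^{1+d/2}\le CrR^{d/2}$. By (2),
$$\Delta\le C_*r^2R^d, \tag{11}$$
where $C_*$ depends only on $n$.

**Distant points.** All imitated fields are supported in $U=\overline{B(x_0,CR)}\cup\Gamma^r$. Write $D(x)=\operatorname{dist}(x,U)/r$ and $\sigma=m^{1/4}$. By (4), for $\lambda\ge\sigma$, any trajectory travels a total distance of at most
$$Cm^{d/2}\lambda^{-3d}r\le Cm^{-d/4}r\le r$$
while it is in $\{D\ge\lambda\}$.

Let $N=\{D<4\sigma\}$. The preceding bound shows that a trajectory starting in $N$ stays in $N'=\{D<6\sigma\}$. It also shows, with $\lambda=D(x)/2$, that a point $x\notin N$ moves at most $Cm^{d/2}D(x)^{-3d}r$.

The set $U$ is covered by $Cm^d$ balls of radius $r$. Hence $\mu\{D\le\lambda\}\le C\lambda^dR^d$ for $\lambda\ge1$. Summing over dyadic values of $D$ gives
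$$\int_{S\setminus N}\operatorname{dist}(\Phi x,x)\,d\mu\le Cm^{d/2}\sigma^{-2d}\,rR^d=CrR^d. \tag{12}$$

**Nearby points.** The set $N$ is covered by a ball $N_1=B(x_0,CR)$ and the tube $N_2=\Gamma^{5\sigma r}$. Their measures satisfy
$$\mu(N_1)\le CR^d,\qquad\mu(N_2)\le Cm^{d/2}\sigma^{d-1}r^d\le CR^d/m.$$
On $N'$ we have
$$\tfrac14-CR\le z\le\tfrac14+\Theta+CR,$$
and this range lies inside $(1/5,3/5)$.

It follows that $z$ decreases by at most $CR$ for points starting in $N\cap N_1$. It decreases by at most $\Theta+CR$ for points starting in $N\cap N_2$. It increases by at least $\Theta/2-CR$ for points in the initial packets. For large $m_0$ and small $R_0$, therefore,
$$\int_N(z\circ\Phi-z)\,d\mu\ge cR^d\Theta-CR^{d+1}-CR^d\Theta/m\ge c'R^d\Theta. \tag{13}$$

**The gain in $W_1$.** Put $\widetilde P=\Phi_\#(\mu|_N)+\mu|_{S\setminus N}$. Its distribution function equals $F_\mu$ outside $[1/5,3/5]$. Inside that interval the two differ by at most $\mu(N)\le CR_0^d$. We choose $R_0$ so that this is less than $\min_{[1/5,3/5]}\omega$.

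Then $F_{\widetilde P}\ge F_{P_1}$, so equality holds in (7) for $\widetilde P$. By (12), $W_1(\widetilde P,\Phi_\#\mu)\le CrR^d$. Combining this with (13), and using that $r/\Theta$ is small, gives
$$e_0-\operatorname{err}(\Phi_\#\mu)\ge cR^d\Theta\ge cR^d\min\{m^{d/2}r,1\}. \tag{14}$$

### D.3 The lower bound in Theorem 1

Suppose that
$$C_*(2m_0)^dr^{d+2}\le\delta\le C_*R_0^dr^2.$$
This interval is nonempty for $L\ge L_0$. Take the largest power of two $m$ with $C_*m^dr^{d+2}\le\delta$. Then $m\ge m_0$ and $R\le R_0$. Moreover, $R^d\asymp L^2\delta$ and $m^{d/2}r\asymp L^{d/2}\sqrt\delta$. Equations (11) and (14) give
$$G_L(\delta)\ge cL^2\delta\min\{L^{d/2}\sqrt\delta,1\}\ge c\,g_L(\delta).$$

Below this interval, $\delta\le CL^{-d-2}$ and $g_L(\delta)\le CL\delta$, so (10) applies for large $L$. Above it, monotonicity of $G_L$ gives $G_L(\delta)\ge c\ge c\,g_L(\delta)$. ∎

## E GENERATING A PRESCRIBED LAW

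We prove Theorem 2(ii). Assume $Q\ne\mu$, so that $\kappa<1$, and abbreviate $\mathrm{TV}=\mathrm{TV}(\mu,Q)$. Fix a small $\epsilon>0$. For every sufficiently large $L$, we construct a control with
$$W_1(\widehat P_1,Q)\le C\epsilon,\qquad\ell\le C_\kappa\sqrt{\mathrm{TV}}/L. \tag{15}$$
Neither constant depends on $\epsilon$. Letting $\epsilon$ decrease slowly with $L$ and applying (2) then proves the theorem. Below, $o(1)$ refers to $L\to\infty$ with $Q$ and $\epsilon$ fixed.

### E.1 Capturing the surplus

Partition $S$ into the Voronoi cells $D_1,\dots,D_I$ of an $(\epsilon/2)$-net with centres $c_i$, breaking ties arbitrarily. The cells have diameter at most $\epsilon$ and $\mu$-null boundaries. Define the surpluses and deficits
$$a_i=(\mu(D_i)-Q(D_i))_+,\qquad b_i=(Q(D_i)-\mu(D_i))_+.$$
Then $\sum a_i=\sum b_i\le\mathrm{TV}$ and $a_i\le(1-\kappa)\mu(D_i)$. If every $a_i$ vanishes, the zero control satisfies (15).

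Otherwise, for each $a_i>0$, choose a compact set $F_i\subset\operatorname{int}D_i$ with
$$\mu(F_i)=\frac{a_i}{1-\kappa/2}<\mu(D_i).$$
Their union $F$ has measure at most $2\,\mathrm{TV}$.

Take an $r$-net, with $r$ specified below, and write $\mathcal V_y$ for the Voronoi cell of a net point $y$. For $\lambda\le1/2$, let $O_y$ consist of the points of $\mathcal V_y$ at distance at least $\lambda r$ from every bisector between $y$ and another net point. This set is an intersection of caps of radius less than $\pi/2$. It is therefore geodesically convex, and it contains $y$.

We have $B(y,r/2)\subset\mathcal V_y\subset B(y,r)$. Only the boundedly many net points within $3r$ of $y$ contribute to $\mathcal V_y\setminus O_y$. Hence $\mu(\mathcal V_y\setminus O_y)\le C\lambda\mu(\mathcal V_y)$. Fix $\lambda$ with $C\lambda\le\kappa/2$.

Let $Z$ be the set of net points whose cells meet $F$. For $y\in Z$, choose a cutoff $\chi_y$ equal to one on $O_y$ and supported in its $(\lambda r/2)$-neighbourhood. These supports are disjoint. The field
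$$X=-10\sum_{y\in Z}\chi_y\nabla_S\tfrac12\operatorname{dist}(\cdot,y)^2$$
is an $(A_\kappa,r)$-field supported in $F^{2r}$, with $A_\kappa$ independent of $r$. By convexity, $e^X$ maps $O_y$ into $B(y,r/100)$.

Set $r=\max\{K_0,K(n,A_\kappa)\}/L$. The step imitating $X$ maps each $O_y$ into the packet at $y$. The cells meeting $F_i$ thus contribute captured mass at least $(1-\kappa/2)\mu(F_i)=a_i$.

### E.2 Gathering into boundedly many packets

Apply Lemma 5 to $Z$ with $R\in[R_*,2R_*)$. Here $R_*>0$ is small and independent of $L$. Let $\nu$ be the image of $\mu$ after capturing and gathering. For large $L$, every point has moved at most $CR_*$. Also $|Z'|\le CR_*^{-d}$.

We choose $R_*$ small enough that the following hold for large $L$.

1. $\mu(F^{4R_*})\le3\,\mathrm{TV}$. This is possible because $F$ is compact. The length used so far is then at most $C_\kappa\sqrt{\mathrm{TV}}/L$.
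2. Each ball $B(y,R_*)$, $y\in Z'$, lies in a single cell $D_i$. The packets at $Z'\cap D_i$ have total $\nu$-mass at least $a_i$. Both statements follow from the positive distance between $F_i$ and $S\setminus D_i$.
3. $\nu(B(y,R_*))\le\mu(B(y,CR_*))\le\epsilon/I$ for every $y$.
4. $\sum_i|\nu(D_i)-\mu(D_i)|\le\sum_i\mu\big((\partial D_i)^{CR_*}\big)\le\epsilon$.

### E.3 Isolating and assigning the packets

Uncaptured mass may have accumulated near the packets. We isolate them by choosing a larger scale. Consider the values $s=L^{-5/6}(\log L)^j$, $j=0,1,\dots$, that do not exceed $L^{-3/4}$. Their number tends to infinity. For large $L$, the sets
$$\mathcal A_s=\bigcup_{y\in Z'}\Big(B\big(y,\tfrac{s\log L}{20}\big)\setminus B\big(y,\tfrac{s}{20}\big)\Big)$$
are pairwise disjoint. Some $s$ therefore has $\nu(\mathcal A_s)=o(1)$.

Fix this $s$ and put $B_y=B(y,s/20)$. For large $L$ we have $r\le s\le R_*$. Each $B_y$ thus contains the earlier packet and has mass at most $\epsilon/I$.

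In each surplus cell, select balls of positive mass whose total mass lies in $[a_i-\epsilon/I,a_i]$. Assign the selected balls to the deficit cells in order. Pass to the next cell once the current one has received at least $b_i$. Every selected ball is assigned, since their total mass is at most $\sum b_i$.

Each cell receives a mass $b_i'\le b_i+\epsilon/I$, and $\sum b_i'\ge\sum b_i-\epsilon$. Hence $\sum|b_i'-b_i|\le3\epsilon$.

Let $\nu'$ be obtained from $\nu$ by moving the mass of each selected ball to the centre of its assigned cell. Together with property 4, these estimates give $\sum_i|\nu'(D_i)-Q(D_i)|\le5\epsilon$. Consequently,
$$W_1(\nu',Q)\le C\epsilon. \tag{16}$$

### E.4 Choosing nearly empty routes

For each selected $y$, independently draw a destination uniformly from the $\epsilon$-ball about its assigned centre. Let $\Gamma_y$ be the shortest geodesic from $y$ to that destination. For $x\ne y$ and $0<t\le1$, we claim that
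$$\Pr\big(\operatorname{dist}(x,\Gamma_y)\le t\big)\le C_\epsilon\Big(\frac{t}{\operatorname{dist}(x,y)}\Big)^{d-1}. \tag{17}$$

The law of the destination is at most $C_\epsilon\mu$, so it suffices to consider a destination drawn from $\mu$. The direction of $\Gamma_y$ is then uniform and independent of its length. Put $\theta=\operatorname{dist}(x,y)$. The great circle in that direction passes within $t$ of $x$ with probability at most $C\min\{1,(t/\sin\theta)^{d-1}\}$. This proves (17) for $\theta\le\pi/2$.

For $\theta>\pi/2$, the length must also be at least $\theta-t$. This has probability at most $C(\pi-\theta+t)^d$. The product of the two probabilities is at most $Ct^{d-1}$, which proves the claim.

Integrating (17) against $\nu$ gives
$$\mathbb E\,\nu(\Gamma_y^{5s}\setminus B_y)\le\nu(\mathcal A_s)+C_\epsilon(\log L)^{1-d}=o(1).$$

Distinct routes are more than $s$ apart with probability $1-o(1)$. To see this, let $y\ne y'$. They are at least $R_*$ apart, so (17) shows that $\operatorname{dist}(y,\Gamma_{y'})\ge s^{1/4}$ with probability $1-o(1)$. Condition on such a $\Gamma_{y'}$, and choose $C/s$ points that are $s$-dense in it. The probability that $\Gamma_y$ comes within $2s$ of one of them is at most
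$$C_\epsilon\,s^{-1}s^{3(d-1)/4}\le C_\epsilon s^{1/2}.$$

The number of routes is bounded independently of $L$. By Markov's inequality, we can fix routes that are pairwise more than $s$ apart and satisfy
$$\sum_y\nu(\Gamma_y^{5s}\setminus B_y)=o(1). \tag{18}$$

### E.5 Delivery

Divide each route into $\lceil\pi/s\rceil$ equal pieces. Move all selected balls simultaneously by the pushes of Appendix C.1, now at scale $s$. Their supports are disjoint, and $Ls\ge L^{1/6}\ge K_0$ for large $L$. By (9), delivery has length at most
$$C|Z'|^{1/2}s^{d/2}\le C|Z'|^{1/2}L^{-9/8}=o(1/L).$$

Let $\Psi$ be its endpoint map. Each selected ball ends within $\epsilon+s$ of its assigned centre. By (4), a point starting outside all the tubes $\Gamma_y^{5s}$ moves at most
$$C(Ls)^{-3d}\le CL^{-d/2}\le s$$
while it remains at distance at least $2s$ from the supports. It therefore remains there throughout. By (18), all other points have total mass $o(1)$.

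Thus $W_1(\Psi_\#\nu,\nu')\le\epsilon+o(1)$. Together with (16) and property 1, this proves (15) for all large $L$, and hence Theorem 2(ii). ∎
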